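\documentclass[paper=a4, DIV=calc]{scrartcl}

\usepackage[T1]{fontenc}
\addtokomafont{sectioning}{\rmfamily}
\usepackage{mathptmx,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\OPT{\mathrm{OPT}}

\title{A PTAS for Tree Assignment Restrictions without Rounding the Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In scheduling with tree assignment restrictions, machines of equal speed
  form a rooted tree, and each job must run on the path from a given node to
  the root. Schwarz~\cite{Schwarz} and Epstein and Levin~\cite{EL} showed that
  minimizing the makespan admits a polynomial-time approximation scheme (PTAS).
  This note gives a simpler proof. The algorithm leaves the instance as it is
  and keeps lists of undominated partial schedules. Its analysis consists of
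  one exchange lemma and one induction.
\end{abstract}

\section{Introduction}

An instance of scheduling with \emph{assignment restrictions} has $m$ machines
and jobs $1,\dots,n$. Job $j$ has a length $p_j\in\mathbb{N}$ and a set $M_j$ of
feasible machines, and a schedule assigns it to one of these. The load of a
machine is the total length of its jobs. We want to minimize the largest load,
called the \emph{makespan}, and write $\OPT$ for its minimum.

The restrictions are \emph{tree-hierarchical} if the machines are the nodes of
a given rooted tree and each $M_j$ consists of one node, the \emph{home} of
$j$, and all its ancestors.

\paragraph{Related results}

For arbitrary sets $M_j$, Lenstra, Shmoys and Tardos~\cite{LST} gave a
$2$-approximation and ruled out ratios below $3/2$ unless
$\mathsf{P}=\mathsf{NP}$. A PTAS exists when there are no
restrictions~\cite{HS}, when the sets $M_j$ form a chain~\cite{OLL}, and when
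any two of them are nested or disjoint~\cite{MSW,EL}.

In the tree-hierarchical case, the $4/3$-approximation of Huo and
Leung~\cite{HL} was followed by the schemes of Schwarz~\cite{Schwarz} and of
Epstein and Levin~\cite{EL}. Jansen, Maack and Solis-Oba~\cite{JMS} extended
the result to job--machine incidence graphs of bounded rankwidth, by way of a
reduction to constantly many job lengths. Further variants are surveyed by
Leung and Li~\cite{LL}.

\paragraph{Contribution of this note.}

We give a self-contained proof of the main theorem of~\cite{Schwarz}, in the
following form.

\begin{theorem}\label{thm:main}
  For tree-hierarchical assignment restrictions and every rational
  $\epsilon\in(0,1/2]$, a schedule of makespan at most $(1+3\epsilon)\OPT$ can
  be computed with $m\,(n+1)^{O(\epsilon^{-1}\log\epsilon^{-1})}$ operations on
  numbers of polynomial size. In particular, the problem has a PTAS.
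\end{theorem}

The simplest earlier proof we know, and the closest to ours, is
Schwarz's.\footnote{We know~\cite{EL} only from its abstract and from later
accounts, and make no detailed comparison with it.} It rounds the large jobs,
pads the small jobs of each node with a dummy job, and rounds the small load of
each machine. A dynamic program then finds a configuration for every machine,
and a second pass through the tree converts the configurations into a schedule.
The three modifications and the conversion each need an error estimate.

We dispense with all four steps. The total length of the small jobs need not be
made discrete: it is a single number, and leaving less of it unscheduled is
better, so the dynamic program can simply minimize it. Large jobs only have to
be counted by size class. The program can therefore work with partial schedules
of the original jobs, and its output is feasible by construction.

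We retain from~\cite{Schwarz} the leaf-to-root order, the geometric size
classes, and the idea of overfilling a machine by one small job. Target
makespans and the greedy treatment of small jobs appear already in Hochbaum and
Shmoys~\cite{HS}. Discarding dominated states is the classical knapsack
technique of Nemhauser and Ullmann~\cite{NU}; see Woeginger~\cite{W} for
thinning out a state space as an alternative to rounding the input.

\section{Classifying and comparing sets of jobs}

Jobs of length zero can be placed on the root, so we assume that all lengths
are positive. We choose the unit of time so that the longest job has length
$1/\epsilon$. Then
\begin{equation}\label{eq:unit}
  1\le\epsilon\,\OPT\le n .
\end{equation}
The \emph{class} of job $j$ is the least integer $k\ge0$ with
$p_j\le(1+\epsilon)^k$. It is at most
$K=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil
=O(\epsilon^{-1}\log\epsilon^{-1})$. Jobs of class $0$ have length at most $1$.
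Within any other class, lengths differ by a factor of at most $1+\epsilon$.

For a set $A$ of jobs, let $p(A)$ be its total length. Its \emph{weight} is the
vector $w(A)=(w_0(A),\dots,w_K(A))$, where $w_0(A)$ is the total length of its
jobs of class $0$, and $w_k(A)$ for $k\ge1$ is the number of its jobs of class
$k$. Weights add over disjoint unions, and we compare them coordinatewise.

A \emph{prefix} of $A$ is a subset that takes from each class the first few
jobs of $A$ in order of index, possibly none or all of them. There are at most
$(n+1)^{K+1}$ prefixes. They suffice to imitate any choice of jobs from a
heavier set:

\begin{lemma}\label{lem:exchange}
  Let $A,B$ be sets of jobs with $w(A)\le w(B)$, and let $Y\subseteq B$. Then
  $A$ has a prefix $X$ with
  \[
    w(A\setminus X)\le w(B\setminus Y)
    \qquad\text{and}\qquad
    p(X)\le(1+\epsilon)\,p(Y)+1 .
  \]
\end{lemma}

\begin{proof}
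  For each $k$, add the class-$k$ jobs of $A$ to $X$ in order, stopping as soon
  as $w_k(X)\ge w_k(Y)$ or none is left. In the first case
  $w_k(A\setminus X)\le w_k(B)-w_k(Y)$, and in the second
  $w_k(A\setminus X)=0$. This gives the first inequality.

  In a class $k\ge1$, the set $X$ has no more jobs than $Y$, and hence at most
  $1+\epsilon$ times the length. In class $0$, only the last job added can
  overshoot, so $w_0(X)\le w_0(Y)+1$. Summing over the classes gives the second
  inequality.
\end{proof}

\section{The algorithm}

We describe a procedure that looks for a schedule of makespan at most a given
number $C$. Give the root a new parent $\rho$, which is not a machine. The
procedure repeatedly merges a leaf of the current tree into its parent, until
only $\rho$ remains.

For a remaining node $v$, let $T_v$ consist of $v$ and the nodes merged into it
so far, directly or indirectly, and let $J_v$ be the set of jobs with home in
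$T_v$. A \emph{plan} $\sigma$ for $v$ assigns some jobs of $J_v$ to feasible
machines in $T_v\setminus\{v\}$, with load at most $C$ on each. The other jobs
of $J_v$ form its \emph{backlog} $R(\sigma)$. Every remaining node $v$ holds a
list $L_v$ of plans, which at first contains just the empty assignment. When a
leaf $v$ is merged into its parent $u$, we do the following.

\begin{enumerate}
\item For all $\sigma\in L_v$, $\tau\in L_u$ and prefixes $X$ of $R(\sigma)$
  with $p(X)\le C$, combine $\sigma$ with $\tau$ and assign $X$ to $v$. The
  resulting backlog is the disjoint union $(R(\sigma)\setminus X)\cup R(\tau)$.
\item Group the results by the counts $(w_1,\dots,w_K)$ of their backlogs. From
  each group keep one whose backlog has the least $w_0$. These form the new
  list $L_u$.
\end{enumerate}

Step~1 does produce plans for $u$: the plans $\sigma$ and $\tau$ share no jobs
or machines, neither uses $v$, and $v$ is feasible for all of $J_v$. The
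procedure \emph{succeeds} if the final list $L_\rho$ contains a plan with empty
backlog. Such a plan is a schedule of makespan at most $C$.

\begin{lemma}\label{lem:success}
  The procedure succeeds whenever $C\ge(1+\epsilon)\OPT+1$.
\end{lemma}

\begin{proof}
  Fix an optimal schedule. At any stage, let $B_v$ be the set of jobs in $J_v$
  that it assigns to machines still remaining in the tree. We show by induction
  on the number of merges that, for every remaining node $v$,
  \begin{equation}\label{eq:invariant}
    \text{some }\sigma\in L_v\text{ satisfies }w(R(\sigma))\le w(B_v).
  \end{equation}
  This suffices, because at the end $B_\rho$ is empty, and only the empty set
  has weight zero.

  Initially $R(\sigma)=J_v=B_v$. Now suppose that the leaf $v$ is about to be
  merged into $u$, and let $\sigma\in L_v$ and $\tau\in L_u$ be the plans given
  by~\eqref{eq:invariant}. Let $Y$ be the set of jobs on $v$ in the optimal
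  schedule. All original descendants of $v$ lie in $T_v$, so $Y\subseteq B_v$.
  The merge thus replaces $B_u$ by the disjoint union
  $(B_v\setminus Y)\cup B_u$, and changes nothing at the other remaining nodes.

  Lemma~\ref{lem:exchange}, applied to $R(\sigma)$, $B_v$ and $Y$, gives a
  prefix $X$ with $p(X)\le(1+\epsilon)\OPT+1\le C$. From $\sigma$, $\tau$ and
  $X$, Step~1 builds a plan whose backlog has weight
  \[
    w(R(\sigma)\setminus X)+w(R(\tau))\le w(B_v\setminus Y)+w(B_u).
  \]
  Step~2 keeps a plan whose backlog is no heavier in any coordinate, so
  \eqref{eq:invariant} holds for $u$ after the merge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Run the procedure for $C=1,2,3,\dots$ and return the first schedule found. By
  Lemma~\ref{lem:success} and~\eqref{eq:unit}, this happens at some
  \[
    C\le(1+\epsilon)\OPT+2\le(1+3\epsilon)\OPT ,
  \]
  and hence after $O(n/\epsilon)$ runs. By Step~2, a list has at most $(n+1)^K$
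  entries. Each of the $m$ merges in a run therefore examines at most
  $(n+1)^{3K+1}$ triples $(\sigma,\tau,X)$, using $O(n+K)$ operations for each.
  As $1/\epsilon\le2^K$, the total is $m\,(n+1)^{O(K)}$. All loads and weights
  are counts or sums of job lengths, so they have polynomial size.
\end{proof}

\section{Conclusion}

A PTAS for tree-hierarchical restrictions needs only lists of partial schedules,
pruned by dominance. The pruning never increases the weight of a backlog, so
errors do not accumulate, whatever the depth and the degrees of the tree.

The argument also allows a separate bound $C_v$ for each machine, with the test
$p(X)\le C_v$ in Step~1. Let $p_{\max}$ be the largest job length. The proof of
Lemma~\ref{lem:success} shows that the procedure succeeds whenever some schedule
has loads $\ell_v$ with $(1+\epsilon)\ell_v+\epsilon p_{\max}\le C_v$ for all
$v$.

The exponent of our running time has the same order as in~\cite{Schwarz}, and we
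do not address the question, raised there, of whether it can be made independent
of $\epsilon$. Another question from that note has since been answered by Maack
and Jansen~\cite{MJ}: interval restrictions admit no PTAS unless
$\mathsf{P}=\mathsf{NP}$.

\end{document}
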